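# Homogenization of optimal control problems with infinitely many periodic scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an elliptic optimal control problem with a quadratic gradient cost, in a medium made of $n$ periodic generations of holes and scalar weights. Each generation has an effect of order one. We assume that the generations come from a finite list, that consecutive periods have integer ratios, and that the classical cell recursion is irreducible and has bounded anisotropy. The last two conditions hold, in every dimension $N\ge2$, for spherical holes and for small convex holes of any shape. When the ratios tend to infinity, we prove that the formulae of reiterated homogenization hold uniformly in $n$, up to a scalar normalization. When the ratios only exceed a fixed threshold and $n\to\infty$, we prove that the normalized state equations have a nondegenerate limit. This limit does not depend on the symmetric coefficient matrix, and every gradient cost becomes, exponentially fast, a scalar multiple of the energy.

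**Keywords.** Homogenization; optimal control; perforated domains; infinitely many scales.

## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain and let $Y=(0,1)^N$. Lipschitz boundaries are understood to be locally graphs. A *pattern* is a pair $p=(T,V)$. Here $T$ is a Lipschitz open set, possibly empty, with $\overline T\subset Y$ and $Y\setminus\overline T$ connected, and $V$ is a real, Lipschitz, $Y$-periodic function.

Take patterns $p_k=(T_k,V_k)$ from a finite set $\mathcal P$, take integers $\lambda_k\ge2$, and put $a_k=(\lambda_1\cdots\lambda_k)^{-1}$. Starting from $\Omega_0=\Omega$, define

$$
\begin{aligned}
\Omega_k&=\Omega_{k-1}\setminus\bigcup\{a_k(z+\overline T_k):z\in\mathbb Z^N,\ a_k(z+Y)\subset\Omega_{k-1}\},\\
W_n(x)&=1_{\Omega_n}(x)\exp\sum_{k=1}^nV_k(x/a_k).
\end{aligned}\tag{1.1}
$$

Thus a hole is made only in a cell which is still intact. Let $A,B$ be measurable, symmetric, $Y$-periodic matrices with eigenvalues in $[\alpha,\beta]\subset(0,\infty)$.

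Mass and conductance vary geometrically with $n$ and must be normalized. The same construction on $\mathbb R^N$ gives a periodic medium. Let $m_n$ be the mean of its weight, and let $N\sigma_n$ be the trace of the homogenized matrix of its coefficient $W_nA(x/a_n)$. On $\Omega$ we put $d\mu_n=W_n\,dx/m_n$.

Fix $f\in C(\overline\Omega)$, $\nu>0$ and a nonempty closed interval $U\subset\mathbb R$. The controls are the functions $\theta\in L^2(\mu_n)$ with values in $U$. The state $u\in H^1(\Omega_n)$ vanishes on $\partial\Omega$ and satisfies

$$
\frac1{\sigma_n}\int W_nA(x/a_n)\nabla u\cdot\nabla v\,dx=\int(f+\theta)v\,d\mu_n\quad\text{for all }v\in H^1_0(\Omega).\tag{1.2}
$$

This includes a Neumann condition on the holes. The optimal control minimizes

$$
\mathcal J_n(\theta)=\frac1{2\sigma_n}\int W_nB(x/a_n)\nabla u\cdot\nabla u\,dx+\frac\nu2\int\theta^2d\mu_n.\tag{1.3}
$$

Kesavan and Vanninathan [14] and Kesavan and Saint Jean Paulin [13] found that the limit of such a cost involves a matrix $B_\#$ depending on both $A$ and $B$. Kesavan and Rajesh [12] used the multi-scale convergence of Allaire and Briane [1] to compute it, by iterative formulae, for a fixed number of well separated scales. They allow more general coefficients, under regularity assumptions, and they let holes of different generations overlap.

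The constants in this theory deteriorate geometrically with $n$. We ask whether the formulae survive when $n$ is large, and whether the problem has a limit when $n\to\infty$ with the scales held fixed. We answer both questions under two conditions on the cell recursion, (H1) and (H2) of §2.

* **Separated scales.** If $\min_k\lambda_k\to\infty$, the normalized iterative formulae give the limit of the control problem, however fast $n$ grows (Theorem 5.2).
* **Fixed scales.** There is $\lambda_0$ such that, if all $\lambda_k\ge\lambda_0$, the state equations converge as $n\to\infty$. The limit is independent of $A$. The gradient cost equals a scalar multiple of the energy up to an exponentially small error (Theorem 6.1). The optimal controls converge whenever this scalar does, in particular when the patterns and ratios are eventually constant (Corollary 6.1).

In the second result the limit is in general not a classical elliptic problem. For pure perforations it lives on a set of Lebesgue measure zero.

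Infinitely many scales were treated in [1], and quantitatively by Shen, Xu and Zhuge [17], for uniformly elliptic coefficients with a classical limit. For weights as in (1.1) and bounded ratios, Ben Arous and Owhadi [7] proved exponential decay of the effective diffusivity and anomalous diffusion. Armstrong and Vicol [3] iterated homogenization through infinitely many scales for an advection-diffusion equation.

Loss of memory of the coefficients was found by Kozlov [15] on the Sierpiński gasket and conjectured for the carpet by Barlow, Hattori, Hattori and Watanabe [6]. Building on the theory of Barlow and Bass [5], Cao and Chen [9] proved convergence of the isotropic problems on symmetric carpets. Cao, Chen and Qiu [10] recently proved the conjecture in the plane. These results need no lower threshold on the ratio, but they concern self-similar sets with reflection symmetries. Our media need have neither property, and the holes may be curved.

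The proof replaces ellipticity by a few averaged estimates on functions and fluxes, in the spirit of the coarse-graining of Armstrong and Kuusi [2]. A compactness argument of the type introduced by Avellaneda and Lin [4] shows that these estimates pass to the next scale with the same constant. The map $B\mapsto B_\#$ is then shown to contract up to an error proportional to the quantity being contracted. This is what allows the ratios to stay bounded.

## 2. The iterative formulae

For a pattern $p$, put $Y^*=Y\setminus\overline T$ and $w_p=e^V1_{Y^*}$. Let $X^\xi$ minimize $\int_Yw_pA\nabla X\cdot\nabla X$ among functions for which $X-\xi\cdot y$ is periodic. Define symmetric matrices by

$$
H_p(A;B)\xi\cdot\xi=\int_Yw_pB\nabla X^\xi\cdot\nabla X^\xi\,dy,\qquad H_p(A)=H_p(A;A).
$$

The map $H_p$ is monotone and homogeneous of degree one. Its derivative in the direction $B$ is $H_p(A;B)$. The formulae of [12, Remarks 3.5 and 5.2] take the form

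$$
A^n=A,\quad B^n=B,\qquad A^{k-1}=H_{p_k}(A^k),\quad B^{k-1}=H_{p_k}(A^k;B^k).\tag{2.1}
$$

See [11] for a general study of such limit cost matrices.

Write $\operatorname{cond}A$ for the ratio of the extreme eigenvalues. We assume throughout:

**(H1)** There is $\Lambda$ with $\operatorname{cond}\big(H_{p_k}\circ\cdots\circ H_{p_l}(I)\big)\le\Lambda$ for all $k\le l$.

**(H2)** For every $p\in\mathcal P$, every constant $A>0$ and all nonzero $\xi,\eta\in\mathbb R^N$, the function $\eta\cdot\nabla X^\xi$ does not vanish identically in $Y^*$.

For constant symmetric matrices $A>0$ and $B$, let $b_-,b_+$ be the best constants in $b_-A\le B\le b_+A$. Put $\operatorname{osc}_AB=b_+-b_-$. When $B>0$, put $d(A,B)=\log(b_+/b_-)$, which is Hilbert's projective distance. The next lemma is a form of Birkhoff's contraction principle [8].

**Lemma 2.1.** *For every $\Lambda'$ there is $\rho<1$ such that, for $p\in\mathcal P$ and $\operatorname{cond}A,\operatorname{cond}A'\le\Lambda'$,*

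$$
\operatorname{osc}_{H_p(A)}H_p(A;B)\le\rho\operatorname{osc}_AB,\qquad d(H_p(A),H_p(A'))\le\rho\,d(A,A').
$$

*Proof.* For the first inequality we may normalize so that $\operatorname{tr}A=N$, $b_-=0$ and $b_+=1$. Then $0<H_p(A;B)\le H_p(A)$ by (H2). These pairs $(A,B)$ form a compact set, which gives $\rho$.

For any $C^1$ path, $\int\operatorname{osc}_{A_t}\dot A_t\,dt$ is at least the distance between its ends. Simultaneous diagonalization shows that equality holds for a segment. Apply the first inequality along the segment from $A$ to $A'$, on which the condition number is at most $\Lambda'$. □

**Theorem 2.1.** *A pattern satisfies* (H2) *in each of the following cases:*

(a) *$V=0$ and $T\ne\emptyset$;*

(b) *$T=\emptyset$, $V\not\equiv0$, and $V$ vanishes near $\partial Y$.*

*Condition* (H1) *holds for every sequence from $\mathcal P$ in each of the following cases:*

(c) *all patterns are invariant under the symmetries of $Y$;*

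(d) *all patterns have $V=0$ and $T=y_0+\tau S$, where $y_0$ is the centre of $Y$, $S$ is a nonempty bounded convex open set depending on the pattern, and $0<\tau\le\tau_0(S)$.*

*Proof.* (a) Suppose that $u=X^\xi$ satisfies $\eta\cdot\nabla u=0$. For $y\in Y$, let $\tilde u(y)$ be the value of $u$ at the point where the ray $y+\mathbb R_+\eta$ leaves $Y$. Locally $\tilde u$ is a translate of $u$, so it is $A$-harmonic in $Y$. It equals $u$ near a point of an exit face, hence throughout $Y^*$ by analyticity. Its conormal derivative therefore vanishes on $\partial T$, and $\nabla\tilde u=0$ in $T$. So $\tilde u$ is constant, contrary to $\xi\ne0$.

(b) Now such a function $u$ is invariant under translations along $\eta$. Every point can be moved in this way into the interior of $\{V=0\}$. Thus $u$ is $A$-harmonic everywhere and $\nabla u=\xi$. The equation gives $A\xi\cdot\nabla V=0$, whence $V=0$.

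(c) Each $H_p(I)$ is a multiple of $I$.

(d) For a unit vector $\eta$ and a periodic function $v$, extended into $T$,

$$
\int_{Y^*}|\eta+\nabla v|^2=1-|T|-2\eta\cdot\int_T\nabla v+\int_{Y^*}|\nabla v|^2.\tag{2.2}
$$

Take for $v$ a small multiple of $\eta\cdot(y-y_0)$, cut off in a ball $\Delta\supset T$ of radius $C\tau$. This gives $H_p(I)\le hI$, where $h=1-|T|-c\tau^N$ and $c=c(S)>0$.

We claim that $H_p(I+t\,\xi\otimes\xi)\ge hI$ for all unit $\xi$ and all $t\ge t_0$. Otherwise a weak limit as $t\to\infty$ gives $\xi,\eta,v$ for which $\xi\cdot(\eta+\nabla v)=0$ in $Y^*$ and (2.2) is at most $h$. Then $\nabla v$ is constant along segments of $Y^*$ parallel to $\xi$. By convexity, the maximal such segments meeting $\Delta$ have length at least $1/4$. Extension from $\Delta\setminus T$ therefore gives

$$
\Big|\int_T\nabla v\Big|\le C\tau^{N/2}\|\nabla v\|_{L^2(\Delta\setminus T)}\le C\tau^{(N+1)/2}\|\nabla v\|_{L^2(Y^*)}.
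$$

So (2.2) is at least $1-|T|-C\tau^{N+1}$, which exceeds $h$ for small $\tau$. This proves the claim.

If $A$ has extreme eigenvalues $1$ and $1+t$, then $I+t\,\xi\otimes\xi\le A\le(1+t)I$ for a top eigenvector $\xi$. Hence $\operatorname{cond}H_p(A)\le\operatorname{cond}A$ when $t\ge t_0$. In all cases $\operatorname{cond}H_p(A)\le\operatorname{cond}H_p(I)\operatorname{cond}A$. These two bounds give (H1). □

*Remark 2.1.* Neither condition is automatic. The empty pattern with $V=0$ violates (H2) and forgets nothing. In the plane, let $V=0$ and let $T$ be the centred rectangle of width $3/4$ and height $1/4$. For diagonal $A$, the unobstructed horizontal band gives $H_p(A)_{11}\ge\frac34A_{11}$, while test functions of $y_2$ alone give $H_p(A)_{22}\le\frac47A_{22}$. So (H1) fails.

## 3. A compactness theorem

Enlarge $[\alpha,\beta]$ to contain $1$ and the values of all the functions $e^{-V}$. Constants $C$ depend only on $N,\Omega,\mathcal P,\Lambda,\alpha,\beta$, and on fixed sets or test functions where these occur.

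Put $Q_r=(-r,r)^N$. A *cell* is a cube $z+Y$ with $z\in\mathbb Z^N$. Let $\mathcal D$ consist of $\emptyset$, $\mathbb R^N$ and the rotated open epigraphs of $\ell$-Lipschitz functions. We choose $\ell$ and $r_0>0$ with two properties. In every cube of side $r_0$, the sets $\Omega$ and $\mathbb R^N\setminus\overline T$ agree with members of $\mathcal D$. No such cube meets both $\overline T$ and $\partial Y$. For an open set $D$, put

$$
D^p=D\setminus\bigcup\{z+\overline T:z+Y\subset D\}.
$$

DEFINITION 3.1

A *medium* assigns to each open set $D$ a weight $W^D$ and a matrix field $\mathcal A^D$. A one-scale medium $(p,s,A)$, with $0\le s\le1$, is given by

$$
W^D=e^V1_{D^p},\qquad \mathcal A^D=e^V(1_{D^p}+s1_{D\setminus D^p})A.
$$

If $\mathsf M'$ is a medium and $\lambda\ge2$ is an integer, the medium $\mathsf M=(p,\lambda,\mathsf M')$ is given by

$$
W^D(x)=e^{V(x)}W'^{\,\lambda D^p}(\lambda x),\qquad \mathcal A^D(x)=e^{V(x)}\mathcal A'^{\,\lambda D^p}(\lambda x).\tag{3.1}
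$$

The parameter $s$ will be used to fill the last holes continuously. Since the ratios are integers, the fields in a cell depend only on the part of $D$ in that cell. In a cell contained in $D$ they agree with the periodic fields obtained for $D=\mathbb R^N$.

Let $m$ be the mean of the periodic weight. Write the periodic homogenized matrix as $\sigma\hat A$, with $\operatorname{tr}\hat A=N$. Let $\Phi$ be the vector of cell solutions, so that $\Phi(x)-x$ is periodic, normalized to have zero weighted mean. We put

$$
d\mu=W^Ddx/m,\qquad \mathbf a=\mathcal A^D/\sigma,\qquad \|u\|_O^2=\int_O\mathbf a\nabla u\cdot\nabla\bar u.
$$

Functions may be complex valued. They are extended as $H^1$ functions to the region where $\mathbf a=0$; the choice of extension is immaterial.

A *flux* in $O$ is a field $J=\mathbf aF$ with $-\operatorname{div}J=g\mu$ in $D\cap O$. Its norm is defined by

$$
(\|J\|_O^*)^2=\int_O\mathbf aF\cdot\bar F+\int_O|g|^2d\mu.
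$$

We need one Euclidean inequality. Let $D\in\mathcal D$, and let $E$ be obtained from $D$ by removing some of the holes of $D^p$. For each integer $r\ge2$ there is an integer $r^+\ge2r$, independent of $D$ and $E$, such that

$$
\inf_c\|v-c\|_{L^2(E\cap Q_r)}\le C_r\|\nabla v\|_{L^2(E\cap Q_{r^+})}.\tag{3.2}
$$

To see this, extend $v$ into the holes cell by cell, flatten $\partial D$, and apply Poincaré's inequality on a convex set. We may take $c=0$ if $v$ vanishes outside $D$ and $\partial D$ meets $\overline Q_1$.

Fix an integer $L\ge2$ such that every $D\in\mathcal D$ meeting $Q_1$ contains a cell lying in $Q_{L-1}$. Put $R_1=L^+$ and $R=(R_1+1)^++1$.

DEFINITION 3.2

A medium is *$K$-regular* if the following hold for all $D\in\mathcal D$, all $u\in H^1(Q_R)$, all fluxes $J$ in $Q_R$, and all $1$-Lipschitz $\psi$ vanishing outside $Q_1$. Here $c$ is the $\mu$-mean of $u$ over any cell contained in $D\cap Q_L$.

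$$
\mu(Q_L)\le K,\qquad \|u-c\|_{L^2(Q_L,\mu)}\le K\|u\|_{Q_R},\tag{3.3}
$$

$$
\Big|\int\psi J\Big|\le K\|J\|^*_{Q_R},\qquad \Big|\int\psi(u-c)J\Big|\le K\|u\|_{Q_R}\|J\|^*_{Q_R},\tag{3.4}
$$

$$
|c|\le K\|u\|_{Q_R}\quad\text{if }u=0\text{ outside }D\text{ and }\partial D\cap\overline Q_1\ne\emptyset.\tag{3.5}
$$

The homogenized matrices of one-scale media, with $A$ as in §1, have bounded condition number. By (H1) and monotonicity, these matrices and their images under all the compositions in (H1) have condition number at most some $\Lambda_1$. Put $\Lambda_2=e\Lambda_1$.

**Lemma 3.1.** *There is $K_0$ such that every one-scale medium is $K_0$-regular, if $A$ is as in §1 or is constant with $\operatorname{cond}A\le\Lambda_2$. The estimates still hold with $Q_{R_1}$ in place of $Q_R$, with only some of the holes present, and without the divergence condition or the term in $g$.*

*Proof.* Outside the holes, $\mathbf a$ and the density of $\mu$ are bounded above and below on $D$. So (3.3) and (3.5) follow from (3.2). In a cell with a hole,

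$$
s\int_T|u-c|^2\le Cs\int_Y|\nabla u|^2+C\int_{Y^*}|u-c|^2.
$$

The Cauchy–Schwarz inequality now gives (3.4). □

From now on $K=2K_0$.

We next rescale a $K$-regular medium by an integer $\lambda\ge8R/r_0$. Let $(D,E)$ be either $(D,D^p)$ with $D\in\mathcal D$, or $(\Omega,\Omega)$. For the rest of this section,

$$
\mathbf a(x)=\mathcal A^{\lambda E}(\lambda x)/\sigma,\qquad d\mu=W^{\lambda E}(\lambda x)\,dx/m.
$$

We replace $\Phi$ by $\lambda^{-1}\Phi(\lambda\,\cdot)$ and define fluxes relative to $E$.

For $z\in\lambda^{-1}\mathbb Z^N$, put $Q_r(z)=z+\lambda^{-1}Q_r$. A subscript $z$ denotes a norm on $Q_R(z)$. Let

$$
\varphi(x)=\prod_i(1-|x_i|)_+,\qquad \varphi_z(x)=\varphi(\lambda(x-z)).
$$

Then $\sum_z\varphi_z=1$ and $\sum_z\varphi(z)\varphi_z=\varphi$.

Call $z$ *active* if $Q_1(z)$ meets $E$. For active $z$ choose a small cell $Y_z\subset E\cap Q_{L-1}(z)$, and let $c_z$ be the $\mu$-mean of $u$ on it. Put $[\psi]_z=\sup_{Q_1(z)}|\psi|+\lambda^{-1}\operatorname{Lip}\psi$. Scaling (3.3) and (3.4) gives

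$$
\mu(Q_L(z))\le K\lambda^{-N},\qquad \|u-c_z\|_{L^2(Q_L(z),\mu)}\le K\lambda^{-1}\|u\|_z,\tag{3.6}
$$

$$
\Big|\int\psi\varphi_zJ\Big|\le C\lambda^{-N/2}[\psi]_z\|J\|_z^*,\qquad
\Big|\int\psi\varphi_z(u-c_z)J\Big|\le C\lambda^{-1}[\psi]_z\|u\|_z\|J\|_z^*.\tag{3.7}
$$

Define $u^\flat=\sum c_z\varphi_z$, the sum being over active points.

**Lemma 3.2.** *Let $O$ be bounded and contain the $4R/\lambda$-neighbourhood of $O'$ in the maximum norm. Let $O''$ be the $2L/\lambda$-neighbourhood of $O'$. Then $\|\nabla u^\flat\|_{L^2(E\cap O')}\le C\|u\|_O$. For Lipschitz $h$,*

$$
\begin{aligned}
\|u-h\|_{L^2(O',\mu)}&+\Big(\lambda^{-N}\!\!\sum_{z\in O'\text{ active}}\!\!|c_z-h(z)|^2\Big)^{1/2}\\
&\le C\|u^\flat-h\|_{L^2(E\cap O'')}+C\lambda^{-1}(\|u\|_O+\operatorname{Lip}h).
\end{aligned}\tag{3.8}
$$

*If $u$ vanishes outside $D$, we may modify $u^\flat$ to vanish there too, keeping these estimates.*

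*Proof.* Whenever $Y_{z'}\subset Q_L(z)$, (3.6) gives $|c_z-c_{z'}|\le K\lambda^{N/2-1}\|u\|_z$. This applies to any two vertices of a small cell meeting $E$, and proves the gradient bound.

It also applies when $z$ is a vertex of $Y_{z'}$, and so it bounds $c_{z'}-u^\flat$ on $Y_{z'}$. Square, integrate over $Y_{z'}$ and sum. Each small cell is chosen a bounded number of times, so this bounds the sum in (3.8). The first term is then bounded by (3.6).

In the last case, (3.5) gives $|c_z|\le K\lambda^{N/2-1}\|u\|_z$ whenever $Q_1(z)$ meets $\partial D$. We omit these terms from $u^\flat$. □

In particular, for $D=E=\Omega$,

$$
\|u\|_{L^2(\mu)}\le C\|u\|_\Omega\qquad(u\in H^1_0(\Omega)).\tag{3.9}
$$

We call $u$ a *solution* of $-\operatorname{div}(\omega\mathbf a\nabla u)=g\mu$ in $O$ in either of two cases. In the Neumann case the equation holds in distributions in $O$. In the Dirichlet case it holds in $D\cap O$, and $u=0$ in $O\setminus D$.

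Consider now a sequence of rescaled $K$-regular media, indexed by $j$, with $\lambda\to\infty$ and $\hat A_j\to\hat A>0$. Along a subsequence the pattern $p$ is fixed, the sets $D_j$ converge locally, and their families of holes in a bounded region are constant. Call the limit sets $D$ and $E$.

**Theorem 3.1.** *Let $O$ be an open cube. Suppose that $\|u_j\|_O$ and $\|J_j\|_O^*$ are bounded, and that $u_j^\flat$ is bounded in $L^2(E_j\cap O')$ for each $O'\Subset O$. Along a subsequence there are $u\in H^1_{\rm loc}(O)$ and $J\in L^2_{\rm loc}(O)^N$, with $J=0$ outside $E$, such that the following hold.*

(i) *The measures $\mu_j$, $u_j\mu_j$ and $|u_j|^2\mu_j$ converge vaguely to $1_E$, $1_Eu$ and $1_E|u|^2$. If $u_j=0$ outside $D_j$, then $u=0$ outside $D$.*

(ii) *We have $\int\psi J_j\to\int\psi J$ and $\int\psi u_jJ_j\to\int\psi uJ$, uniformly over $1$-Lipschitz $\psi$ supported in a fixed compact subset of $O$.*

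(iii) *Vague limits of $\mathbf a_j\nabla u_j\cdot\nabla\bar u_j$ and of $\mathbf a_jF_j\cdot\bar F_j$ are at least $1_E\hat A\nabla u\cdot\nabla\bar u$ and $\hat A^{-1}J\cdot\bar J$, respectively.*

(iv) *Suppose that the $u_j$ are solutions of one type, with $J_j=\omega_j\mathbf a_j\nabla u_j$. Suppose that the $\omega_j$ are continuous and converge uniformly to a nowhere vanishing $\omega$. Then $u$ is a solution of the same type of $-\operatorname{div}(1_E\omega\hat A\nabla u)=\lim g_j\mu_j$, and $\mathbf a_j\nabla u_j\cdot\nabla\bar u_j\to1_E\hat A\nabla u\cdot\nabla\bar u$ vaguely. For $\phi\in C_c(O)$ and $\xi\in C_c(E\cap O;\mathbb C^N)$,*

$$
\sum_z\phi(z)\|u_j-\xi(z)\cdot\Phi_j\|_z^2\to(2R)^N\int_E\phi\,\hat A(\nabla u-\xi)\cdot\overline{(\nabla u-\xi)}.\tag{3.10}
$$

*Proof.* Complete small cells have mass $\lambda^{-N}$. By (3.6), the remaining cells in a bounded region have total mass $O(\lambda^{-1})$. Hence $\mu_j\to1_E\,dx$.

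Localize $u_j^\flat$ and extend it into the holes. Extend it across $\partial D_j$ by reflection, or by zero if it vanishes outside $D_j$. The extensions are bounded in $H^1$, so a subsequence converges in $L^2_{\rm loc}$ to some $u$. Applying (3.8) with Lipschitz $h$ close to $u$ proves (i).

Summing the first inequality in (3.7) gives

$$
\Big|\int\psi J_j\Big|\le C\Big(\lambda^{-N}\sum_z[\psi]_z^2\Big)^{1/2},
$$

the sum being over active points next to the support of $\psi$. The upper limit of the right side is at most $C\|\psi\|_{L^2(E)}$. This yields $J$ and the first convergence in (ii). The same bound and the Arzelà–Ascoli theorem give uniformity.

For the second convergence, write $u_j-h=\sum_z\varphi_z[(u_j-c_z)+(c_z-h)]$ on $E_j$. By (3.7) and (3.8),

$$
\limsup_j\Big|\int\psi(u_j-h)J_j\Big|\le C\|u-h\|_{L^2(E\cap O')}
$$

for some $O'\Subset O$, uniformly in $\psi$. Let $h$ tend to $u$.

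We may assume that $g_j\mu_j\to1_Eg$. The same approximation gives $u_jg_j\mu_j\to1_Eug$. For $\phi\in C_c^\infty(E\cap O)$, therefore,

$$
\int\phi J_j\cdot\nabla u_j=\int\phi u_jg_j\,d\mu_j-\int u_jJ_j\cdot\nabla\phi\ \longrightarrow\ \int\phi J\cdot\nabla u.\tag{3.11}
$$

The products are bounded in $L^1$, so this extends to continuous $\phi$.

We now use oscillating test functions, following Murat and Tartar [16]. For constant $\xi$, the functions $\xi\cdot\Phi_j$ have limit $\xi\cdot x$ inside $E$. Their fluxes have limit $\hat A\xi$, by (3.7) and the identity

$$
\int\varphi_z\mathbf a_j\nabla(\xi\cdot\Phi_j)=\lambda^{-N}\hat A_j\xi.
$$

Thus (3.11) gives, inside $E$,

$$
\mathbf a_j\nabla u_j\cdot\nabla(\xi\cdot\Phi_j)\to\hat A\nabla u\cdot\xi,\qquad J_j\cdot\nabla(\xi\cdot\Phi_j)\to J\cdot\xi.\tag{3.12}
$$

Expand the nonnegative energy densities of $\nabla u_j-\nabla(\xi\cdot\Phi_j)$ and $F_j-\nabla(\xi\cdot\Phi_j)$. Passing to the limit and optimizing over a countable dense set of $\xi$ proves (iii).

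In case (iv), (3.12) gives $J=1_E\omega\hat A\nabla u$, and the equation passes to the limit by (ii). For any $\phi\in C_c^\infty(O)$, the functions $\phi\bar u_j$ and $\phi\bar u$ are admissible test functions. So (3.11), with $\bar u_j$ in place of $u_j$, holds throughout $O$. Division by $\omega_j$ gives convergence of the energy densities.

Finally, almost every point lies in $(2R)^N$ of the cubes $Q_R(z)$. Expanding the left side of (3.10) and using (3.12) proves (3.10). □

## 4. Reiterated homogenization

**Lemma 4.1.** *Let $\varepsilon>0$, and let $\mathsf M'$ be $K$-regular with $\operatorname{cond}\hat A'\le\Lambda_2$. If $\lambda$ exceeds a threshold depending on $\varepsilon$ but not on $\mathsf M'$, then $\mathsf M=(p,\lambda,\mathsf M')$ is $K$-regular and*

$$
\Big|\frac m{m'}-\int_Yw_p\Big|+\Big|\frac\sigma{\sigma'}\hat A-H_p(\hat A')\Big|\le\varepsilon.\tag{4.1}
$$

*Proof.* Suppose there are counterexamples with $\lambda\to\infty$, $p$ fixed and $\hat A'_j\to\hat A'$. We apply Theorem 3.1 to the rescaled media $\mathsf M'_j$ in $O=Q_{R_1+1}$. By Lemma 3.2 and (3.2), functions with bounded energy on $Q_R$ satisfy its hypotheses after constants are subtracted. No subtraction is needed in the situation of (3.5).

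First take $D=\mathbb R^N$. Part (i) gives $m_j/m'_j\to\int_Yw_p$. Choose real vectors $\xi_j$, in any prescribed direction, with

$$
|\xi_j|^2+(\sigma_j/\sigma'_j)\hat A_j\xi_j\cdot\xi_j=1.
$$

Let $u_j$ be the corresponding cell solutions of $\mathsf M_j$. Part (iv) applies with $\omega_j=e^V$. If $\xi_j\to\xi$, then $u-\xi\cdot x$ is periodic on $E$, so $u=X^\xi$ up to a constant. The energies converge, and hence $|\xi|^2+H_p(\hat A')\xi\cdot\xi=1$. It follows that $\xi\ne0$ and that $(\sigma_j/\sigma'_j)\hat A_j\to H_p(\hat A')$. So (4.1) holds for large $j$.

Suppose instead that one of (3.3)–(3.5) fails for $\mathsf M_j$. We may take the norms on its right side to be at most $1$ and its left side to exceed $K$. We may also take the averaging cell to be fixed and the functions $\psi_j$ to converge.

By (i) and (ii), the left side converges to the corresponding expression for the one-scale medium $(p,0,\hat A')$, possibly with only some of its holes. The normalizations agree by the preceding paragraph. By (iii), the limiting norms on $Q_{R_1}$ are at most $1$. Lemma 3.1 gives $K\le K_0$, a contradiction. □

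Fix $n$, $s$ and $A$. Define

$$
\mathsf M_n=(p_n,s,A),\qquad \mathsf M_k=(p_k,\lambda_{k+1},\mathsf M_{k+1}).
$$

Denote their normalizations by $m^{(k)},\sigma^{(k)}$ and their matrices by $\hat A_k$. For $s=0$, the medium $\mathsf M_1$, rescaled by $\lambda_1$ in $\Omega$, is that of (1.2).

**Theorem 4.1.** *Let $0<\varepsilon\le1$. If all $\lambda_k$ exceed a threshold independent of $n$, $s$ and $A$, then every $\mathsf M_k$ is $K$-regular, $\operatorname{cond}\hat A_k\le\Lambda_2$, and*

$$
d\big(\hat A_k,\ H_{p_k}\circ\cdots\circ H_{p_{n-1}}(\hat A_n)\big)\le\varepsilon.\tag{4.2}
$$

*The ratios $m^{(k)}/m^{(k+1)}$ and $\sigma^{(k)}/\sigma^{(k+1)}$ lie in $[C^{-1},C]$.*

*Proof.* We use descending induction, starting from Lemma 3.1. Let $d_k$ be the distance in (4.2). If $d_{k+1}\le1$, then $\operatorname{cond}\hat A_{k+1}\le\Lambda_2$.

Take $\rho$ from Lemma 2.1 with $\Lambda'=\Lambda_2$. For a large enough threshold, Lemma 4.1 shows that $\mathsf M_k$ is $K$-regular and that $d(\hat A_k,H_{p_k}(\hat A_{k+1}))\le(1-\rho)\varepsilon$. Thus $d_k\le\rho d_{k+1}+(1-\rho)\varepsilon\le\varepsilon$. The last assertion follows from (4.1). □

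## 5. Convergence of quadratic functionals

We attach a second field $\mathcal B^D$ to a one-scale medium, in one of two ways:

1. replace $A$ in $\mathcal A^D$ by a symmetric periodic $B$ with $|B|\le\beta$, not necessarily positive;
2. if $s>0$, take $\mathcal B^D=\partial_s\mathcal A^D$.

For longer media, $\mathcal B^D$ is defined by the recursion (3.1). Put $\mathbf b=\mathcal B^D/\sigma$. Define $\hat B$ from the periodic fields by

$$
\hat B\xi\cdot\xi=\int_Y\mathbf b\nabla(\xi\cdot\Phi)\cdot\nabla(\xi\cdot\Phi).
$$

On a union $O$ of cells of the last generation,

$$
\int_O|\mathbf b||\nabla u|^2\le C\|u\|_O^2.\tag{5.1}
$$

In case 1 this holds for every $u$. In case 2 it holds whenever $u$ solves a uniformly elliptic homogeneous equation in each last hole. Indeed, its energy in the hole is then bounded by that of an extension from the rest of the cell. This condition will be met whenever we use (5.1).

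DEFINITION 5.1

For $\gamma\in\mathbb R$, the *defect* $\delta(\gamma)$ is the least constant such that

$$
\Big|\int\varphi\,e^\zeta(\mathbf b-\gamma\mathbf a)\nabla u\cdot\nabla u\Big|\le\delta(\gamma)\|u\|_{Q_R}^2.\tag{5.2}
$$

Here $D\in\mathcal D$ is arbitrary, $\zeta$ is any complex function with $\zeta(0)=0$ and $\operatorname{Lip}\zeta\le1/(R\sqrt N)$, and $u$ is any solution, of either type, of $\operatorname{div}(e^\zeta\mathbf a\nabla u)=0$ in $Q_R$.

The weight $e^\zeta$ represents the coarser generations. We allow it to be complex in order to use the Schwarz lemma. Since $|\zeta|\le1$ on $Q_R$, the equation is coercive.

By polarization, (5.2) also bounds the bilinear form on solutions of the same problem. Put $M(\gamma)=\hat B-\gamma\hat A$. Testing with cell solutions gives $|M(\gamma)|\le C\delta(\gamma)$. For one-scale media, (5.1) gives $\delta(0)\le C$.

**Lemma 5.1.** *There is $C_1$, independent of $\varepsilon$, such that the threshold in Lemma 4.1 can be chosen to give, for all $\gamma$,*

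$$
\delta(\gamma)\le C_1|M'(\gamma)|+\varepsilon\delta'(\gamma),\qquad
\Big|\frac\sigma{\sigma'}M(\gamma)-H_p(\hat A';M'(\gamma))\Big|\le\varepsilon\delta'(\gamma).\tag{5.3}
$$

*Proof.* Take a sequence as in Lemma 4.1, with arbitrary $\gamma_j$. Let $u_j$ be solutions for $\mathsf M_j$ as in Definition 5.1, with bounded energies. Use the notation of §3 for the rescaled $\mathsf M'_j$. We may suppose that $\omega_j=e^{\zeta_j+V}$ converges to $\omega$. Put

$$
q_z(u,v)=\int\varphi_z\omega_j(\mathbf b_j-\gamma_j\mathbf a_j)\nabla u\cdot\nabla v,\qquad \delta'_j=\delta'(\gamma_j).
$$

For solutions of the same problem in $Q_R(z)$, with weight $\omega_j$,

$$
|q_z(u,v)|\le C\delta'_j\|u\|_z\|v\|_z.\tag{5.4}
$$

The integral in (5.2) for $\mathsf M_j$ equals $(\sigma'_j/\sigma_j)\sum_z\varphi(z)q_z(u_j,u_j)$. If $\delta'_j=0$, this vanishes and (5.3) is trivial. We may therefore suppose that $\delta'_j>0$ and $M'_j(\gamma_j)/\delta'_j\to M_*$. We claim that

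$$
\frac1{\delta'_j}\sum_z\varphi(z)q_z(u_j,u_j)\to\int_E\varphi\,\omega M_*\nabla u\cdot\nabla u.\tag{5.5}
$$

Take $\xi\in C_c(E\cap Q_1;\mathbb C^N)$. For large $j$, $Q_R(z)\subset E_j$ whenever $\xi(z)\ne0$. For such $z$, put $\zeta_z=(\zeta_j+V)-(\zeta_j+V)(z)$. Let $\Psi_z(t)$ solve the homogeneous equation in $Q_R(z)$, with weight $e^{t\zeta_z}$ and the boundary values of $\xi(z)\cdot\Phi_j$. For other $z$, put $\Psi_z=0$.

After rescaling, $t\zeta_z$ is admissible in Definition 5.1 for all complex $|t|\le c\lambda$. By coercivity, $\Psi_z(t)$ is holomorphic in this disc, with $\|\Psi_z(t)\|_z\le C\lambda^{-N/2}|\xi(z)|$. The function

$$
t\mapsto\int\varphi_ze^{t\zeta_z}(\mathbf b_j-\gamma_j\mathbf a_j)\nabla\Psi_z(t)\cdot\nabla\Psi_z(t)
$$

is therefore holomorphic and bounded by $C\delta'_j\lambda^{-N}|\xi(z)|^2$. Its value at zero is $\lambda^{-N}M'_j(\gamma_j)\xi(z)\cdot\xi(z)$. The Schwarz lemma gives

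$$
\begin{aligned}
\|\Psi_z(1)-\xi(z)\cdot\Phi_j\|_z&\le C\lambda^{-N/2-1}|\xi(z)|,\\
q_z(\Psi_z(1),\Psi_z(1))&=\lambda^{-N}\omega_j(z)\big[M'_j(\gamma_j)\xi(z)\cdot\xi(z)+O(\delta'_j|\xi(z)|^2/\lambda)\big].
\end{aligned}
$$

Replace $u_j$ by $\Psi_z(1)$ in each term of (5.5). The resulting expression tends to $\int\varphi\,\omega M_*\xi\cdot\xi$. By (5.4) and (3.10), the error has upper limit at most

$$
C\|\nabla u-\xi\|\,(\|\nabla u\|+\|\xi\|),
$$

with norms in $L^2(E\cap Q_1)$. Letting $\xi$ tend to $\nabla u$ proves (5.5).

For solutions of energy at most one, the right side of (5.5) is bounded by $C|M_*|$. This excludes a sequence of counterexamples to the first inequality in (5.3). For the second, take $u_j$ to be cell solutions. Their limit is $X^\xi$, and the right side of (5.5) is $H_p(\hat A';M_*)\xi\cdot\xi$. □

For the media $\mathsf M_k$, put $\gamma_k=\operatorname{tr}\hat B_k/N$ and let $\delta_k$ be the defect at $\gamma_k$.

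**Theorem 5.1.** *There are $\lambda_0$ and $q_0<1$, independent of $n,s,A,B$, such that, if all $\lambda_k\ge\lambda_0$, then $|\gamma_k|\le C$ and*

$$
|\hat B_k-\gamma_k\hat A_k|+\delta_k+|\gamma_k-\gamma_1|\le Cq_0^{\,n-k}\qquad(1\le k\le n).\tag{5.6}
$$

*Proof.* Put $\eta_k=\operatorname{osc}_{\hat A_k}\hat B_k$. This is comparable to $|M_k(\gamma_k)|$, and so is at most $C\delta_k$. Oscillation is unchanged when a multiple of $\hat A_k$ is subtracted from $\hat B_k$. Lemma 2.1, (4.1) and (5.3), with $\gamma=\gamma_{k+1}$, therefore give

$$
\eta_k\le\rho\eta_{k+1}+C\varepsilon\delta_{k+1}.
$$

Also $\gamma_k-\gamma_{k+1}=\operatorname{tr}M_k(\gamma_{k+1})/N$, and the defect is a Lipschitz function of $\gamma$. So (5.3) gives

$$
|\gamma_k-\gamma_{k+1}|+\delta_k\le C\eta_{k+1}+C\varepsilon\delta_{k+1}.
$$

Put $q_0=(1+\rho)/2$. Choose $0<\kappa\le1$ with $\rho+C\kappa\le q_0$, and then $\varepsilon$ with $2C\varepsilon\le q_0\kappa$. We obtain

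$$
\eta_k+\kappa\delta_k\le q_0(\eta_{k+1}+\kappa\delta_{k+1}).
$$

Since $\eta_n+\delta_n+|\gamma_n|\le C$, iteration and summation prove the result. □

We return to the control problem. Let $G_ng$ solve (1.2) with $g$ in place of $f+\theta$. Let $S_n$ be the self-adjoint operator on $L^2(\mu_n)$ for which the first term of (1.3) is $\frac12(S_ng,g)$.

Suppose that $\mu_j\to\mu$ weakly. We write $g_j\rightharpoonup g$ if the $L^2(\mu_j)$ norms are bounded and $g_j\mu_j\to g\mu$ weakly. The convergence is *strong* if the norms also converge. Bounded sequences have weakly convergent subsequences, norms are weakly lower semicontinuous, and pairings of weakly with strongly convergent sequences converge (cf. [18]).

**Lemma 5.2.** *Let $G,S$ be bounded nonnegative self-adjoint operators on $L^2(\mu)$. Suppose that*

$$
g_j\rightharpoonup g\quad\Longrightarrow\quad G_jg_j\to Gg\text{ strongly and }(S_jg_j,g_j)\to(Sg,g).\tag{5.7}
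$$

*Then the minimal costs converge, and the optimal controls and states converge strongly, to those of the problem*

$$
\min_{\theta\in L^2(\mu;U)}\ \frac12\big(S(f+\theta),f+\theta\big)+\frac\nu2\int\theta^2d\mu,\qquad u=G(f+\theta).\tag{5.8}
$$

*Proof.* Comparison with a constant control bounds the optimal controls. Any weak limit takes values in $U$, and its cost is at most the lower limit of the minima. Continuous controls with values in $U$ are dense in $L^2(\mu;U)$, and their costs converge. So the minima converge, and the weak limit is the unique minimizer of (5.8). The first terms of the costs converge by (5.7). Hence the norms of the controls converge too. □

**Theorem 5.2.** *Consider a sequence of problems (1.1)–(1.3), indexed by $j$, which satisfy* (H1) *and* (H2) *with the same $\Omega,\mathcal P,\Lambda,\alpha,\beta,f,\nu,U$. Let the numbers of scales $n_j$ be arbitrary, and suppose that $\min_{k\le n_j}\lambda_k\to\infty$. Suppose that the matrices given by (2.1) satisfy*

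$$
\frac N{\operatorname{tr}A_j^0}\,(A_j^0,B_j^0)\to(A_*,B_*),
$$

*as they always do along a subsequence. Then $\mu_j\to1_\Omega\,dx$, and (5.7) holds with*

$$
-\operatorname{div}(A_*\nabla Gg)=g,\quad Gg\in H^1_0(\Omega),\qquad (Sg,g)=\int_\Omega B_*\nabla Gg\cdot\nabla Gg.
$$

*In particular the conclusions of Lemma 5.2 hold. The normalization satisfies $\log\sigma_{n_j}=\log(\operatorname{tr}A_j^0/N)+o(n_j)$.*

*Proof.* By Theorem 4.1, the media $\mathsf M_1$ are $K$-regular and $\hat A_1\to A_*$. The assertion on the normalization follows by multiplying the trace ratios in (4.1) and using (4.2).

We show that $\hat B_1\to B_*$. Fix $l$. Over the finest $l+1$ generations, or all generations if there are fewer, (4.1) and (5.3) show that the true and formal normalized pairs differ by $o(1)$. If further generations remain, (5.6) gives

$$
\hat B_1=\gamma_{n_j-l}\hat A_1+O(q_0^l).
$$

In the formal recursion, Lemma 2.1 gives oscillation $O(\rho^l)$ after these generations. Moreover, inequalities $b_-A^k\le B^k\le b_+A^k$ persist through the remaining steps. The true and formal normalized cost matrices thus differ by $o(1)+O(q_0^l)$. Let $l\to\infty$.

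Now let $g_j\rightharpoonup g$ and $u_j=G_jg_j$. The energies are bounded by (3.9). Apply Theorem 3.1 with $D=E=\Omega$ and $O\supset\overline\Omega$. It gives the convergence of the measures and the strong convergence $u_j\to Gg$.

Write the cost as $\sum_z\int\varphi_z\mathbf b_j\nabla u_j\cdot\nabla u_j$. Replacing $u_j$ by $\xi(z)\cdot\Phi_j$, with $\xi\in C_c(\Omega;\mathbb R^N)$, gives the limit $\int B_*\xi\cdot\xi$. By (5.1) and (3.10), the limiting error tends to zero as $\xi\to\nabla Gg$ in $L^2$. □

## 6. Infinitely many scales

We now fix the sequences $(p_k)$ and $(\lambda_k)$, with $\lambda_k\ge\lambda_0$. We shall increase $\lambda_0$ finitely many times. The letter $q$ denotes constants in $(0,1)$. The notation $\mathbf a,\mathbf b,\|\cdot\|$ refers to $\mathsf M_1$ rescaled by $\lambda_1$ in $\Omega$.

We use the cubes $Q_r(z)$, the functions $\varphi_z$ and the means $c_z$ of §3 for $\mathsf M_k$, with $\lambda=1/a_k$ and $E=\Omega_{k-1}$. By induction, in every cube of side $r_0a_{k-1}$, where $a_0=1$, this set agrees with a member of $\mathcal D$. No such cube meets both $\partial\Omega$ and a hole of $\Omega_{k-1}$. The exponent $\sum_{i<k}V_i(x/a_i)$ has Lipschitz constant at most $C/(\lambda_0a_k)$. So the local estimates for $\mathsf M_k$ apply. In particular,

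$$
\int_{Q_L(z)}|u-c_z|^2d\mu_n\le Ca_k^2\frac{m^{(k)}\sigma^{(1)}}{m^{(1)}\sigma^{(k)}}\|u\|_z^2\le C4^{-k}\|u\|_z^2.\tag{6.1}
$$

The last inequality uses Theorem 4.1 and a large $\lambda_0$.

If $u$ vanishes outside $Q_R(z)$, then

$$
\|u\|_{L^2(\mu_n)}\le C2^{-k}\|u\|_z.\tag{6.2}
$$

Indeed, by moving upwards in the local epigraph, any active point near $Q_R(z)$ can be joined through a bounded number of neighbouring active points to one whose mean is zero. Apply (6.1) along this chain.

**Lemma 6.1.** *For either choice of $\mathbf b$ in §5, if $u\in H^1_0(\Omega)$ and $-\operatorname{div}(\mathbf a\nabla u)=g\mu_n$, then*

$$
\Big|\int(\mathbf b-\gamma_1\mathbf a)\nabla u\cdot\nabla u\Big|\le Cq^n\|g\|^2_{L^2(\mu_n)}.\tag{6.3}
$$

*Proof.* Take $k=\lceil n/2\rceil$. For each active $z$, let $r_z$ solve the same variational problem among functions vanishing outside $Q_R(z)$. By (6.2),

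$$
\|r_z\|_z\le C2^{-k}\|g\|_{L^2(Q_R(z),\mu_n)}.
$$

After rescaling, $u-r_z$ is a solution of the kind in Definition 5.1. By (5.2) and (5.1),

$$
\Big|\int\varphi_z(\mathbf b-\gamma_k\mathbf a)\nabla u\cdot\nabla u\Big|\le C\delta_k\|u-r_z\|_z^2+C\|r_z\|_z(\|u\|_z+\|r_z\|_z).
$$

Sum over $z$. By (3.9), the result is at most $C(\delta_k+2^{-k})\|g\|^2_{L^2(\mu_n)}$. Now use (5.6) to bound $\delta_k$ and to replace $\gamma_k$ by $\gamma_1$. □

**Lemma 6.2.** *Let $\|u\|_{(n-1)}$ be the energy norm for $n-1$ scales, with $s=0$ and $A=I$. For $u\in H^1(\Omega)$ and Lipschitz $g$,*

$$
\Big|\int gu\,d(\mu_n-\mu_{n-1})\Big|\le Cq^n\|g\|_{W^{1,\infty}}\big(\|u\|_{(n-1)}+\|u\|_{L^2(\mu_{n-1})}\big).\tag{6.4}
$$

*Proof.* A tilde will indicate that the construction stops at generation $n-1$. Let $\mu,\tilde\mu$ be the normalized measures of $\mathsf M_k,\tilde{\mathsf M}_k$. Let $e_k$ be the supremum of $|\int\psi\,d(\mu-\tilde\mu)|$ over the sets $D$ and functions $\psi$ of Definition 3.2. By (3.3), $e_{n-1}\le C$.

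Let $k\le n-2$ and $\lambda=\lambda_{k+1}$. Let $\pi$ be the difference of the two measures of level $k+1$, rescaled in $D^p$. Decompose $\int\psi e^Vd\pi$ with the functions $\varphi_z$ of mesh $1/\lambda$.

If $Q_1(z)\subset D^p$, then $\int\varphi_z\,d\pi=0$, so the corresponding term is at most $C\lambda^{-N-1}e_{k+1}$. There are $O(\lambda^{N-1})$ other nonzero terms, each at most $C\lambda^{-N}e_{k+1}$. Thus $|\int\psi e^Vd\pi|\le Ce_{k+1}/\lambda$.

Taking $D=\mathbb R^N$ and $\psi$ proportional to $\varphi$, we get

$$
\Big|\frac{m^{(k)}}{m^{(k+1)}}-\frac{\tilde m^{(k)}}{\tilde m^{(k+1)}}\Big|\le\frac{Ce_{k+1}}\lambda.
$$

These two bounds and (3.1) give $e_k\le Ce_{k+1}/\lambda\le e_{k+1}/2$. Consequently

$$
e_k+\Big|\frac{m^{(k)}\tilde m^{(1)}}{m^{(1)}\tilde m^{(k)}}-1\Big|\le C2^{k-n}.
$$

The case $k=n-1$ also shows that $\mu_n\le C\mu_{n-1}$.

Return to $\Omega$ and to the mesh $a_k$, with $k=\lceil n/2\rceil$. The last estimate gives

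$$
\Big|\int g\varphi_z\,d(\mu_n-\mu_{n-1})\Big|\le C2^{k-n}\|g\|_{W^{1,\infty}}\,\mu_{n-1}(Y_z).
$$

Write $u=\sum_z\varphi_zc_z+\sum_z\varphi_z(u-c_z)$, using the means for $n-1$ scales. The first sum is handled by this inequality, since $\sum_z|c_z|\mu_{n-1}(Y_z)\le C\int|u|\,d\mu_{n-1}$. The second is handled by (6.1) for $n-1$ scales and the bound $\mu_n\le C\mu_{n-1}$. The total masses are bounded by (3.6). □

**Theorem 6.1.** *Assume* (H1) *and* (H2). *There are $\lambda_0$, $C$ and $q<1$, depending only on $N,\Omega,\mathcal P,\Lambda,\alpha,\beta$, with the following property. Suppose that all the integers $\lambda_k$ are at least $\lambda_0$. Then $\mu_n$ converges weakly to a nonzero measure $\mu$ on $\Omega$. There is a compact, injective, nonnegative self-adjoint operator $G$ on $L^2(\mu)$, independent of $A$ and $B$, such that:*

(i) *For Lipschitz $g,h$,*

$$
\big|(G_ng,h)_{\mu_n}-(Gg,h)_\mu\big|\le Cq^n\|g\|_{W^{1,\infty}}\|h\|_{W^{1,\infty}}.
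$$

(ii) *If $g_n\rightharpoonup g$, then $G_ng_n\to Gg$ strongly.*

(iii) *There are numbers $b_n=b_n(A,B)\in[\alpha/\beta,\beta/\alpha]$ with $\|S_n-b_nG_n\|\le Cq^n$ in operator norm. They converge if $(p_k,\lambda_k)$ is eventually constant.*

*Proof.* We start with (iii). Let $b_n$ be the number $\gamma_1$ for $n$ scales and $s=0$. The estimate is (6.3). If the data are eventually constant, then $\gamma_{n-l}$ is independent of $n$ for fixed $l$ and large $n$. By (5.6), $(b_n)$ is then a Cauchy sequence.

Next we vary the last generation. For general $(s,A)$, let $G_n^{s,A}$ be the solution operator on $L^2(\mu_n)$. Move $A$ along a segment, or move $s$ within $(0,1]$. The derivative of $\mathcal A$ is one of the fields $\mathcal B$ of §5. Differentiating the cell problem gives $\dot\sigma/\sigma=\gamma_1$. Hence $\dot{\mathbf a}=\mathbf b-\gamma_1\mathbf a$, and

$$
\frac d{dt}(G_n^{s,A}g,g)=-\int(\mathbf b-\gamma_1\mathbf a)\nabla u\cdot\nabla u.
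$$

This is bounded by (6.3). For fixed $n$, the variational problems are continuous at $s=0$, because their minimizers extend into the holes. Thus

$$
\|G_n^{s,A}-G_n^{s',A'}\|\le Cq^n\tag{6.5}
$$

for any two choices of the parameters.

Take $s'=1$ and $A'=e^{-V_n}I$. The coefficient and its normalization are then exactly those for $n-1$ scales with $A=I$. Therefore

$$
(G_n^{s',A'}g,g)_{\mu_n}^{1/2}=\sup\Big\{\int gu\,d\mu_n:\ u\in H^1_0(\Omega),\ \|u\|_{(n-1)}\le1\Big\}.
$$

The same supremum with $\mu_{n-1}$ equals $(G_{n-1}^{0,I}g,g)_{\mu_{n-1}}^{1/2}$. By (6.4), (6.5) and (3.9), consecutive terms of $(G_n^{0,I}g,g)_{\mu_n}$ differ by at most $Cq^n\|g\|_{W^{1,\infty}}^2$.

Taking $u=1$ in (6.4) shows that $\mu_n$ has a weak limit $\mu$. It is nonzero, since each complete cell of the first generation has mass $a_1^N$. By (3.6), the cubes of mesh $a_k$ meeting $\partial\Omega$ have total mass at most $C^ka_k$ for all $n\ge k$. So $\mu(\partial\Omega)=0$ when $\lambda_0$ is large.

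The operators $G_n$ are uniformly bounded by (3.9). The limit of their quadratic forms therefore defines a bounded nonnegative self-adjoint operator $G$ on $L^2(\mu)$. By (6.5) it is independent of $A$. Polarization gives (i).

To prove (ii), let $u_n\in H^1_0(\Omega)$ have bounded energies. By (6.1), $u_n$ is within $C2^{-k}$ of $\sum_zc_z\varphi_z$ in $L^2(\mu_n)$. For fixed $k$ this is a finite sum of fixed continuous functions. Its coefficients are bounded, since $\mu_n(Y_z)$ is bounded below. Hence $(u_n)$ has a strongly convergent subsequence.

Together with (i), this gives $G_nh\to Gh$ strongly for Lipschitz $h$. If $g_n\rightharpoonup g$, then

$$
(G_ng_n,h)=(g_n,G_nh)\to(Gg,h).
$$

The same compactness now gives (ii). It also places the image of the unit ball under $G$ within $C2^{-k}$ of a finite-dimensional space. So $G$ is compact.

It remains to prove injectivity. Let $Z$ be a compact subset of an open set $O\Subset\Omega$. Choose $\phi\in C_c^\infty(O)$, with $0\le\phi\le1$, equal to $1$ near $Z$. Choose an open set $O'\Subset O\setminus Z$ containing $\operatorname{supp}\nabla\phi$.

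Subtract from $\nabla\phi$ its projection, in the energy inner product, onto the closure of $\nabla H^1_0(O')$. Call the result $F_n$. Then $J_n=\mathbf aF_n$ is divergence free in $O'$, and

$$
\inf_{v\in H^1_0(O')}\|\phi+v\|_\Omega^2=\int\mathbf aF_n\cdot F_n=\int J_n\cdot\nabla\phi.
$$

Apply the first inequality in (3.7) at a fixed mesh $a_k$, small enough that all the cubes involved lie in $O'$. It bounds the last integral by $C_{\phi,k}(\int\mathbf aF_n\cdot F_n)^{1/2}$. So the infimum is bounded independently of $n$.

After truncation we obtain functions $0\le\chi_n\le1$ of bounded energy, equal to $\phi$ outside $O'$. Let $\chi$ be a weak limit of a subsequence. For Lipschitz $g$, the equation gives $|(g,\chi_n)|\le C(G_ng,g)^{1/2}$. Hence $|(g,\chi)|\le C(Gg,g)^{1/2}$, first for Lipschitz $g$ and then for all $g\in L^2(\mu)$.

If $Gg=0$, then $(g,\chi)=0$, where $1_Z\le\chi\le1_O$. Shrinking $O$ to $Z$ gives $\int_Zg\,d\mu=0$. Since $Z$ is arbitrary, $g=0$. □

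Let $\mathcal E(u)=\|G^{-1/2}u\|^2_{L^2(\mu)}$. By injectivity, this is a closed, densely defined quadratic form.

COROLLARY 6.1

*Under the hypotheses of Theorem 6.1, consider any subsequence along which $b_n\to b$. This may be the whole sequence if $(p_k,\lambda_k)$ is eventually constant. Then the minimal costs converge, and the optimal controls and states converge strongly, to those of the problem*

$$
\min_{\theta\in L^2(\mu;U)}\ \frac b2\,\mathcal E(u)+\frac\nu2\int\theta^2d\mu,\qquad u=G(f+\theta).
$$

*Proof.* By (ii) and (iii), condition (5.7) holds with $S=bG$. Apply Lemma 5.2 and the identity $(Gg,g)=\mathcal E(Gg)$. □

*Remarks 6.1.* (1) For finitely many scales, the limit problem is described by two matrices which are in general not proportional. In Corollary 6.1, the two coefficient fields enter the normalized problem only through the number $b$.

(2) Suppose that all $V_k=0$ and all $T_k\ne\emptyset$. For large $\lambda_0$, (4.1) shows that $m_n\to0$ geometrically. Hence $|\Omega_n|=m_n\mu_n(\Omega)\to0$, and $\mu$ is carried by the Lebesgue null set $\bigcap_n\overline{\Omega_n}$. By Theorem 2.1, the results apply to centred balls of any radius less than $1/2$, and to any sequence drawn from finitely many sufficiently small convex holes.

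(3) The threshold $\lambda_0$ comes from compactness and is not explicit. The proofs use the integrality of the ratios and the symmetry of $A$, and we make no claim without these assumptions.
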